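\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb{R}}
\def\L{\mathcal{L}}
\def\M{\mathcal{M}}
\def\hull{\overline{\mathrm{co}}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator*{\wsup}{WSup}
\DeclareMathOperator*{\winf}{WInf}
\DeclareMathOperator{\wmax}{WMax}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{Conjugate Duality for Nonconvex Vector Optimization Problems:\\ The Value of the Dual and Stable Strong Duality}
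\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the value of the conjugate dual of a nonconvex vector optimization problem, the dual variables being linear operators. With $m$ objectives, and under a minorization assumption, the dual solves the relaxation in which the epigraph of the value mapping is replaced by the intersection of all unions of $m$ closed convex sets containing it. For $m=1$ this is the classical identification of dualization with convexification. We deduce a vector Fenchel--Moreau theorem, the absence of a duality gap for disjunctions of $m$ regular convex problems, and the worst gap of weakly convex problems up to a factor $8$. We then classify the ordered spaces in which convexity is not needed. All compact lower semicontinuous problems have zero duality gap exactly when the objective space is infinite-dimensional modulo the lineality space of its cone. Stable strong duality is equivalent to calmness, for all separable problems with finitely many perturbation variables, exactly when the cone is countably octahedral. This includes the positive cone of $L^\infty[0,1]$. There, stable strong Lagrange and Fenchel--Lagrange duality for all Lipschitz composite objectives is equivalent to an error bound for the constraints.

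\medskip
\noindent{\bf Keywords}\quad Nonconvex vector optimization $\cdot$ perturbation mappings $\cdot$ duality gap $\cdot$ vector Farkas lemmas $\cdot$ stable strong duality

\noindent{\bf Mathematics Subject Classification}\quad 49N15 $\cdot$ 90C26 $\cdot$ 90C29 $\cdot$ 90C46 $\cdot$ 90C48
\end{abstract}

\section{Introduction}

The subject of this paper is the vector optimization problem
\[
({\rm P}^L)\qquad \winf_{x\in X}\,[\Phi(x,0_Z)-L(x)],
\]
together with its \emph{dual} and \emph{loose dual} problems
\[
({\rm D}^L)\quad \wsup_{T\in\L(Z,Y)}[-\Phi^*(L,T)],\qquad\quad
({\rm D}^L_\ell)\quad \wsup_{T\in\L_+(S,K)}[-\Phi^*(L,T)].
\]
Here $X,Y,Z$ are real locally convex Hausdorff spaces, $Y$ is ordered by a closed convex cone $K\neq Y$ with nonempty interior, $S\subset Z$ is a convex cone, and $L\in\L(X,Y)$. The perturbation mapping $\Phi\colon X\times Z\to Y\cup\{+\infty_Y\}$ is \emph{not} assumed convex.

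Duality based on weak suprema goes back to Tanino \cite{Tan}; see also \cite{BGW}. Dinh and Long \cite{DL} showed that stable strong duality for these pairs is equivalent to a representation of $\epi\Phi(\cdot,0_Z)^*$. They verified the representation for $K$-convex $\Phi$ under interiority conditions, using multipliers of rank one, and derived Lagrange and Fenchel--Lagrange duality from it (see also \cite{DL2}).

Without convexity, the usual remedy is to change the dual problem. One uses augmented Lagrangians \cite{HY}, convex processes as multipliers \cite{GM}, or sharp Lagrangians and exact penalties, whose exactness amounts to calmness \cite{AG,Burke,PKFY}. Less is known about $({\rm D}^L)$ itself. For $Y=\RR$, it solves the closed convex relaxation of the problem \cite{Geo,Roc}. For several objectives this is false: Dunbar, Sinha and Schaefer \cite{DSS} and Brun, Perini, Sinha and Schaefer \cite{BPSS} showed that matrix multipliers can beat the convex hull relaxation of a multiobjective integer program. We know of no result identifying the relaxation that the vector dual does solve.

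Our results are of three kinds. Put $m:=\dim\lin K^+\in\{1,2,\dots,\infty\}$. For a pointed cone, $m=\dim Y$ is the number of objectives.

Firstly, we identify this relaxation for $m<\infty$. Let
\begin{equation}\label{EL}
E_L:=\{(z,w)\in Z\times Y:\ \Phi(x,z)-L(x)\leqq_K w\text{ for some }x\in X\},
\end{equation}
and let $\hull_mE_L$ be the intersection of all unions of $m$ closed convex sets that contain $E_L$. Under a minorization assumption, which for $m=1$ is dual feasibility, Theorem \ref{value} gives
\begin{equation}\label{main}
\wsup({\rm D}^L)=\winf\{y\in Y:\ (0_Z,y)\in\hull_mE_L\}.
\end{equation}
Thus each further objective allows one further convex piece. A disjunction of $m$ regular convex problems has no duality gap, while one of $m+1$ may have a gap (Theorem \ref{pieces}, Example \ref{mplus1}). The worst gap of a weakly convex problem with $r$ nonconvex variables has the exact order $m^{-2/r}$, for every ordering cone (Theorem \ref{entropy}).

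Secondly, all compact lower semicontinuous problems have zero duality gap if and only if $m=\infty$ (Theorem \ref{dichotomy}). Neither convexity nor a constraint qualification is involved. The closedness criterion for stable strong duality, known from scalar convex optimization \cite{Bot,BJW}, then holds for nonconvex problems.

Thirdly, we treat dual attainment. Calmness is always necessary for it, and for scalar convex problems it is sufficient by Gale's theorem \cite{Gale}. Theorem \ref{classification} determines the cones for which it is sufficient without convexity. They include the almost sure ordering of bounded random variables on a nonatomic probability space. For that ordering, the eight dual problems introduced in \cite{DL} satisfy stable strong duality for nonconvex Lipschitz objectives under an error bound (Corollary \ref{ccvp}).

Section 2 contains preliminaries, a separation theorem in which operators replace functionals, and the definition of octahedral cones. Section 3 gives representations of epigraphs and vector Farkas lemmas. The duality theorems are in Section 4, and Section 5 applies them to cone-constrained and composite problems. Two constructions are deferred to the Appendix.

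\section{Preliminaries, First Results, and a Separation Theorem}

\subsection{Preliminaries}

Cones contain the origin. We write $K^+$ and $S^+$ for the positive dual cones, $y\leqq_Ky'$ for $y'-y\in K$, and $Y^\infty:=Y\cup\{+\infty_Y\}$. Spaces $\L(\cdot,\cdot)$ of continuous linear operators carry the topology of pointwise convergence, and $\L_+(S,K):=\{T\in\L(Z,Y):T(S)\subset K\}$.

$\bullet$ \emph{The ordering.} Fix $e\in\inte K$. The set $B:=\{\lambda\in K^+:\lambda(e)=1\}$ is a weak$^*$ compact convex base of $K^+$. The Gerstewitz functional \cite{GW}
\[
\sigma(y):=\max_{\lambda\in B}\lambda(y),\qquad \sigma(+\infty_Y):=+\infty,
\]
is continuous, sublinear and $K$-nondecreasing on $Y$. It satisfies
\[
\sigma(y+te)=\sigma(y)+t,\qquad y\in-K\Leftrightarrow\sigma(y)\le0,\qquad y\in-\inte K\Leftrightarrow\sigma(y)<0 .
\]
The function $\|y\|_e:=\max\{\sigma(y),\sigma(-y)\}$ is a continuous seminorm. Separability of subsets of $Y$, and Lipschitz continuity of mappings into $Y$, refer to this seminorm.

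$\bullet$ \emph{Weak infima and conjugates.} We recall from \cite[Section 2]{DL} that, for $\emptyset\ne N\subset Y$,
\[
\winf N=\cl(N+\inte K)\setminus(N+\inte K),
\]
unless $N+\inte K=Y$, in which case $\winf N=\{-\infty_Y\}$. Adding $+\infty_Y$ to $N$ does not change $\winf N$. Further, $\wsup N=-\winf(-N)$, $\wmax N=N\cap\wsup N$, and
\begin{equation}\label{decomp}
Y\setminus(N-\inte K)=Y\cap(\wsup N+K).
\end{equation}
For a proper $F\colon X\to Y^\infty$, put $F^*(L):=\wsup\{L(x)-F(x):x\in\dom F\}$. The epigraph of a single- or set-valued mapping $F$ consists of the pairs $(x,y)$ with $y\in Y\cap(F(x)+K)$. A mapping is $K$-\emph{convex} if its epigraph is convex.

$\bullet$ \emph{The problems.} Throughout, $\dom\Phi(\cdot,0_Z)\ne\emptyset$. Set
\[
\M:=\bigcup_{T\in\L(Z,Y)}\epi\Phi^*(\cdot,T),\qquad \M_+:=\bigcup_{T\in\L_+(S,K)}\epi\Phi^*(\cdot,T).
\]
In \cite{DL} the operators with $\Phi^*(\cdot,T)\equiv\{+\infty_Y\}$ are discarded; this changes nothing. \emph{Strong duality} means $\winf({\rm P}^L)=\wmax({\rm D}^L)$. \emph{Stable strong duality} for (P)--(D) means strong duality for all $L\in\L(X,Y)$. The same terms apply to the loose dual.

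With $E_L$ as in \eqref{EL}, define
\[
p_L(y):=\inf_{(0,w)\in E_L}\sigma(w-y),\qquad d_{L,T}(y):=\inf_{(z,w)\in E_L}\sigma(w-T(z)-y),
\]
and $d_L:=\sup_{T\in\L(Z,Y)}d_{L,T}$. Then $d_{L,T}\le d_L\le p_L<+\infty$. Each of these functions $f$ satisfies
\begin{equation}\label{level}
f(y+te)=f(y)-t,\qquad f(y)\le f(y')+\sigma(y'-y).
\end{equation}
So $f$ is either finite and continuous, or identically $-\infty$. Put $[f]:=\{f=0\}$ in the first case and $[f]:=\{-\infty_Y\}$ in the second. The \emph{duality gap} is
\[
\gap(L):=\sup_{y\in Y}\,(p_L(y)-d_L(y)),
\]
with $\gap(L):=0$ if $p_L\equiv-\infty$.

\begin{proposition}\label{basic}
{\rm(i)} $\winf({\rm P}^L)=[p_L]$, $-\Phi^*(L,T)=[d_{L,T}]$, and $\wsup({\rm D}^L)=[d_L]$. In particular, $\gap(L)=0$ if and only if $\winf({\rm P}^L)=\wsup({\rm D}^L)$.

{\rm(ii)} $(L,-y)\in\epi\Phi(\cdot,0_Z)^*\Leftrightarrow p_L(y)\ge0$, and $(L,-y)\in\epi\Phi^*(\cdot,T)\Leftrightarrow d_{L,T}(y)\ge0$.

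{\rm(iii)} Strong duality holds at $L$ if and only if each $y$ with $p_L(y)=0$ admits $T$ with $d_{L,T}(y)\ge0$. Stable strong duality holds if and only if $\epi\Phi(\cdot,0_Z)^*=\M$. For the loose dual, the same is true with $T\in\L_+(S,K)$ and $\M_+$.

{\rm(iv)} If $\gamma\ge0$ and $p_L(y)>\gamma$ always implies $d_L(y)\ge0$, then $\gap(L)\le\gamma$.
\end{proposition}

\begin{proof}
For finite $f$, \eqref{level} gives $[f]+\inte K=\{f<0\}$, whose closure is $\{f\le0\}=[f]+K$. Likewise $[f]-\inte K=\{f>0\}$, whose closure is $\{f\ge0\}=[f]-K$.

If $f(y)=\inf_{w\in N}\sigma(w-y)$, then $N+\inte K=\{f<0\}$, so $\winf N=[f]$. This proves the first two formulas in (i), and (ii). The third formula follows from $\bigcup_T\{d_{L,T}>0\}=\{d_L>0\}$. The remaining assertions follow by translating $y$ along $e$ and using $d_{L,T}\le d_L\le p_L$.
\end{proof}

The stable part of (iii) is \cite[Theorem 4.2]{DL}. We also need the convex theory of that paper. With $Z_0:=\lin\{z:(x,z)\in\dom\Phi\text{ for some }x\}$, its main regularity condition is

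\medskip
\begin{tabular}{c|c}
$(C_1)$&\begin{minipage}{0.8\textwidth}
for each $L\in\L(X,Y)$ there are $y_L\in Y$ and a neighborhood $V_L$ of $0_Z$ such that $(V_L\cap Z_0)\times\{y_L\}\subset E_L$.
\end{minipage}
\end{tabular}
\medskip

\noindent By \cite[Theorem 3.1]{DL}, if $\Phi$ is $K$-convex and satisfies $(C_1)$, then $\epi\Phi(\cdot,0_Z)^*=\M$.

\begin{lemma}\label{convex}
Let $\Phi$ be $K$-convex and satisfy $(C_1)$, and let $p_L(y)\ge\delta\in\RR$. Then there are $\lambda\in B$ and $z^*\in Z^*$ such that $\lambda(w-y)-z^*(z)\ge\delta$ for all $(z,w)\in E_L$.
\end{lemma}

\begin{proof}
The quoted theorem gives $T$ such that the convex set $\{w-T(z)-y-\delta e:(z,w)\in E_L\}$ misses $-\inte K$. By separation, some $\lambda\in B$ is nonnegative on this set. Take $z^*=\lambda\circ T$.
\end{proof}

\subsection{Closed $m$-piece hulls and separation by operators}

\begin{definition}
The \emph{closed $m$-piece hull} $\hull_mE$ of $E\subset Z\times Y$ is the intersection of all sets $C_1\cup\dots\cup C_k\supset E$, where $k\le m$ is finite and the $C_i$ are closed and convex.
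\end{definition}

Thus $\hull_1E$ is the closed convex hull. At the other end, $\hull_\infty E$ is the weak closure of $E$. Indeed, closed convex sets are weakly closed, and the complement of a basic weakly open set is a finite union of closed half-spaces.

Call $E$ an \emph{upper set} if $\emptyset\ne E=E+(\{0_Z\}\times K)$. For such a set,
\[
\Lambda(E):=\Big\{\mu\in Y^*:\ \inf_{(z,w)\in E}[\mu(w)-\zeta(z)]>-\infty\text{ for some }\zeta\in Z^*\Big\}\subset K^+ .
\]
We say that $E$ is \emph{minorized} if $\dim\lin\Lambda(E)=m$. For $E=E_L$, this asks that the scalarized dual problem be feasible for $m$ linearly independent weights. It holds, for instance, if $\Phi(x,z)-L(x)\geqq_Kb+T_0(z)$ for some fixed $b\in Y$ and $T_0\in\L(Z,Y)$.

If $E_L$ is minorized, then $d_L$ and $p_L$ are finite: take $\mu\in\Lambda(E_L)\cap B$, a corresponding $\zeta$, and $T=\zeta(\cdot)e$.

Separation of nonconvex sets by finite families of functionals is familiar from abstract convexity \cite{Rub}. The next lemma shows that up to $m$ functionals can be merged into a single linear multiplier.

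\begin{lemma}[Interpolation]\label{interp}
Let $E$ be a minorized upper set, $y\in Y$, and $k\le m$ finite. Let $(\lambda_i,z_i^*,\delta_i)\in Y^*\times Z^*\times\RR_+$, $i=1,\dots,k$, satisfy
\begin{equation}\label{cover}
E\subset\bigcup_{i=1}^k\{(z,w):\ \lambda_i(w-y)-z_i^*(z)\ge\delta_i\}.
\end{equation}
Assume that the $\lambda_i$ with $\delta_i=0$, if any, are linearly independent. Then there is $T\in\L(Z,Y)$ such that $\sigma(w-T(z)-y)\ge0$ for all $(z,w)\in E$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We make all the $\lambda_i$ independent. List the indices with $\delta_i=0$ first, and go through the others in order. Suppose that $\lambda_1,\dots,\lambda_{i-1}$ are independent and that $\lambda_i$ lies in their span. Then $\delta_i>0$. Since $i-1<m$, some $\mu\in\Lambda(E)$ lies outside that span. Choose $\zeta\in Z^*$ and $c>0$ with $\mu(w-y)-\zeta(z)\ge-c$ on $E$, and replace the $i$th triple by
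\[
\big(\lambda_i+\tfrac{\delta_i}{c}\mu,\ z_i^*+\tfrac{\delta_i}{c}\zeta,\ 0\big).
\]
Every point of $E$ that satisfied the old $i$th inequality satisfies the new one. So \eqref{cover} is preserved, and $\lambda_1,\dots,\lambda_i$ are now independent.

\emph{Step 2.} Choose $u_1,\dots,u_k\in Y$ with $\lambda_i(u_i)=1$ and $\lambda_i(u_j)=0$ for $i\ne j$. Put $T:=\sum_jz_j^*(\cdot)u_j$, so that $\lambda_i\circ T=z_i^*$. Suppose that $(z,w)\in E$ and $w-T(z)-y\in-\inte K$. For small $s>0$,
\[
w':=y+T(z)-s(u_1+\dots+u_k)\geqq_Kw,
\]
and hence $(z,w')\in E$. But $\lambda_i(w'-y)-z_i^*(z)=-s<0$ for every $i$, contrary to \eqref{cover}.
\end{proof}

\begin{theorem}[Separation by operators]\label{sep}
Let $E\subset Z\times Y$ be an upper set and $(\bar z,\bar y)\in Z\times Y$. Consider the statements:

{\rm(a)} $(\bar z,\bar y)\notin\hull_mE$,

{\rm(b)} there are $T\in\L(Z,Y)$ and $\delta>0$ with $\sigma(w-\bar y-T(z-\bar z))\ge\delta$ for all $(z,w)\in E$.

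\noindent If $E$ is minorized, then {\rm(a)}$\Rightarrow${\rm(b)}. If $m<\infty$, then {\rm(b)}$\Rightarrow${\rm(a)}.
\end{theorem}

\begin{proof}
After a translation we may assume $\bar z=0_Z$.

Assume (a). The hull is closed, so for some $\delta>0$ it misses $(0_Z,y)$, where $y:=\bar y+\delta e$. Thus $E$ is covered by finitely many, and at most $m$, nonempty closed convex sets missing $(0_Z,y)$. Strict separation of this point from each of them yields \eqref{cover} with all $\delta_i>0$. Lemma \ref{interp} gives (b).

Assume (b) and $m<\infty$. The compact set $B$ lies in the affine space $\{\nu\in\lin K^+:\nu(e)=1\}$, which has dimension $m-1$. So $B$ is contained in a simplex with vertices $\nu_1,\dots,\nu_m\in Y^*$, and $\sigma\le\max_i\nu_i$. The $m$ closed half-spaces $\{(z,w):\nu_i(w-\bar y-T(z))\ge\delta\}$ therefore cover $E$. None of them contains $(0_Z,\bar y)$.
\end{proof}

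\subsection{Countably octahedral cones}

\begin{definition}
The cone $K$ is \emph{countably octahedral} if for each countable $D\subset Y$ there is $u\in Y$ such that
\begin{equation}\label{oct}
\sigma(a+tu)\ge\sigma(a)+|t|\qquad\forall a\in D,\ t\in\RR .
\end{equation}
\end{definition}

By continuity, ``countable'' may be replaced by ``separable''. Theorem \ref{classification} will show that the property does not depend on $e$. It is an order analogue of the transfinite octahedrality of norms studied in \cite{ALMR,CLL,RZ}.

When we write $Y=C(\Omega)$, the space $\Omega$ is compact Hausdorff, $K$ is the cone of nonnegative functions, and $e\equiv1$. By Kakutani's representation theorem, this covers every Banach lattice whose positive cone has interior, in particular $L^\infty$.

\begin{lemma}\label{octlemma}
Let $D\subset Y$ be separable and let $q$ be a continuous seminorm on $Z$.

{\rm(i)} If $K$ is countably octahedral and $\dim Z<\infty$, there is $T\in\L(Z,Y)$ with $\sigma(a-T(z))\ge\sigma(a)+q(z)$ for all $a\in D$, $z\in Z$.

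{\rm(ii)} For $Y=C(\Omega)$, the cone $K$ is countably octahedral if and only if, for every sequence of nonempty open subsets of $\Omega$, there are two disjoint closed sets each of which meets every member of the sequence.

{\rm(iii)} If $Y=C(\Omega)$ satisfies the condition in {\rm(ii)} and $Z$ is separable, there is $T\in\L_+(S,K)$ with
\[
\sigma(a-T(z))\ge\sigma(a)+q_S(z)\quad\forall a\in D,\ z\in Z,\qquad\text{where } q_S(z):=\inf_{s\in S}q(z-s).
\]

{\rm(iv)} If $\mathbb P$ is a nonatomic probability measure, the positive cone of $L^\infty(\mathbb P)$ is countably octahedral.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

The condition in (ii) says that the reaping number of $\Omega$, in the sense of \cite[Definition 4.3]{ALMR}, is uncountable. The counterpart of (ii) for norms is \cite[Theorem 4.5]{ALMR}. The condition fails if $\Omega$ has an isolated point or a countable base, and so it fails for $\RR^m$, $\ell^\infty$ and $C[0,1]$.

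\section{Conjugates of Nonconvex Mappings and Vector Inequalities}

\subsection{Representations of epigraphs}

The biconjugate of a proper mapping $F\colon Z\to Y^\infty$ is, as in \cite{Tan},
\[
F^{**}(z):=\wsup\bigcup_{T\in\L(Z,Y)}[T(z)-F^*(T)].
\]

\begin{theorem}[Vector Fenchel--Moreau theorem]\label{FM}
If $m<\infty$ and $\epi F$ is minorized, then $\epi F^{**}=\hull_m\epi F$.
\end{theorem}

\begin{proof}
Fix $\bar z\in Z$ and put $f_T(y):=\inf_z\sigma(F(z)-T(z-\bar z)-y)$. As in Proposition \ref{basic}, $T(\bar z)-F^*(T)=[f_T]$. Since $\epi F$ is minorized, some $f_T$ is finite, and so $N:=Y\cap\bigcup_T[f_T]$ is nonempty. We have $F^{**}(\bar z)=\wsup N$. By Theorem \ref{sep},
\[
N-\inte K=\bigcup_T\{f_T>0\}=\{y:(\bar z,y)\notin\hull_m\epi F\}.
\]
Now take complements and use \eqref{decomp}.
\end{proof}

We turn to $\epi\Phi(\cdot,0_Z)^*$. Let $\M_c$ be the set of pairs $(L,y)$ for which there is a continuous seminorm $q$ on $Z$ with
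\begin{equation}\label{calm}
\sigma(\Phi(x,z)-L(x)+y)\ge-q(z)\qquad\forall(x,z)\in X\times Z .
\end{equation}
One always has
\begin{equation}\label{chain}
\M_+\subset\M\subset\M_c\subset\epi\Phi(\cdot,0_Z)^*.
\end{equation}
For the second inclusion take $q=\|T(\cdot)\|_e$, and for the third take $z=0_Z$.

We call $\Phi$ \emph{stably calm} if the last inclusion is an equality. Equivalently, each value function $h(z)=\inf_x\sigma(\Phi(x,z)-L(x)+y)$ that is finite at $0_Z$ satisfies $h\ge h(0_Z)-q$ for some continuous seminorm $q$. This is a global form of the calmness condition of \cite{Burke,Gale}. We shall use the following assumptions.

\medskip
\begin{tabular}{c|c}
$(H_0)$&\begin{minipage}{0.8\textwidth}
$\Phi(x,z-s)\leqq_K\Phi(x,z)$ for all $(x,z)\in\dom\Phi$ and $s\in S$.
\end{minipage}
\end{tabular}

\smallskip
\begin{tabular}{c|c}
$(H_1)$&\begin{minipage}{0.8\textwidth}
$\dom\Phi\subset C\times Z$ for a compact set $C\subset X$. For each $\lambda\in B$, the function $\lambda\circ\Phi$ is bounded below, and is lower semicontinuous when $Z$ carries its weak topology.
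\end{minipage}
\end{tabular}

\smallskip
\begin{tabular}{c|c}
$(H_2)$&\begin{minipage}{0.8\textwidth}
$X$ and $\Phi(\dom\Phi)$ are separable.
\end{minipage}
\end{tabular}
\medskip

\begin{theorem}[First representation]\label{rep1}
Let $m=\infty$ and assume $(H_1)$. If $(L,y)\in\epi\Phi(\cdot,0_Z)^*$, then $(L,y+\varepsilon e)\in\M$ for every $\varepsilon>0$. Consequently,
\[
\epi\Phi(\cdot,0_Z)^*=\cl\M .
\]
\end{theorem}

\begin{proof}
The set
\[
\{(x,z,w)\in C\times Z\times Y:\ \lambda(\Phi(x,z))\le\lambda(L(x)+w)\ \ \forall\lambda\in B\}
\]
is closed when $Z\times Y$ carries the weak topology. Its projection along the compact factor $C$ is $E_L$. Hence $E_L$ is weakly closed, that is, $\hull_\infty E_L=E_L$. Each $\lambda\circ L$ is bounded on $C$, so $B\subset\Lambda(E_L)$ and $E_L$ is minorized.

If $p_L(-y)\ge0$, then $(0_Z,-y-\varepsilon e)\notin E_L$. Theorem \ref{sep} gives $T$ with $d_{L,T}(-y-\varepsilon e)>0$, which proves the first assertion. Finally, $(L,y)\mapsto p_L(-y)$ is an infimum of continuous functions. So $\epi\Phi(\cdot,0_Z)^*$ is closed, and it contains $\M$.
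\end{proof}

\begin{theorem}[Second representation]\label{rep2}
Let $K$ be countably octahedral and assume $(H_2)$.

{\rm(i)} If $\dim Z<\infty$, then $\M=\M_c$.

{\rm(ii)} If $Y=C(\Omega)$ and $Z$ is separable, then $\M=\M_c$. If $(H_0)$ holds as well, then $\M_+=\M_c$.
\end{theorem}

\begin{proof}
Let $(L,y)$ and $q$ satisfy \eqref{calm}. By $(H_2)$, the set
\[
D:=\{\Phi(x,z)-L(x)+y:(x,z)\in\dom\Phi\}
\]
is separable. Take $T$ from Lemma \ref{octlemma}(i), or from Lemma \ref{octlemma}(iii) applied with the cone $\{0_Z\}$. On $\dom\Phi$,
\[
\sigma(\Phi(x,z)-L(x)+y-T(z))\ge\sigma(\Phi(x,z)-L(x)+y)+q(z)\ge0 ,
\]
so $(L,y)\in\M$.

Under $(H_0)$, the left side of \eqref{calm} is at least $-q(z-s)$ for every $s\in S$, and hence at least $-q_S(z)$. The same computation, with $q_S$ and the positive operator of Lemma \ref{octlemma}(iii), gives $(L,y)\in\M_+$. The reverse inclusions are in \eqref{chain}.
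\end{proof}

\subsection{Vector Farkas lemmas}

By Proposition \ref{basic}(ii), the two representations can be read as follows.

\begin{corollary}[Nonconvex vector Farkas lemmas]
For $(L,y)\in\L(X,Y)\times Y$ and $\varepsilon\ge0$, consider the assertions

$(\alpha)$ $\Phi(x,0_Z)-L(x)+y\notin-\inte K$ for all $x\in X$,

$(\beta_\varepsilon)$ there is $T\in\L(Z,Y)$ with $\Phi(x,z)-L(x)-T(z)+y+\varepsilon e\notin-\inte K$ for all $(x,z)$.

\noindent Under the assumptions of Theorem \ref{rep1}, $(\alpha)$ holds if and only if $(\beta_\varepsilon)$ holds for all $\varepsilon>0$. Under those of Theorem \ref{rep2}{\rm(i)} or {\rm(ii)}, the equivalence $(\alpha)\Leftrightarrow(\beta_0)$ holds for all $(L,y)$ if and only if $\Phi$ is stably calm.
\end{corollary}

\section{Duality for General Nonconvex Vector Problems}

\subsection{Finitely many objectives}

\begin{theorem}[The value of the dual problem]\label{value}
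Let $m<\infty$, let $E_L$ be minorized, and put $R_L:=\{y\in Y:(0_Z,y)\in\hull_mE_L\}$. Then
\[
\wsup({\rm D}^L)=\winf R_L,\qquad \wsup({\rm D}^L)+K=R_L .
\]
In particular, $\gap(L)=0$ if and only if $R_L=\cl\{y:(0_Z,y)\in E_L\}$. This is the case whenever $E_L$ is a union of $m$ closed convex sets.
\end{theorem}

\begin{proof}
The function $d_L$ is finite, and Theorem \ref{sep} says that $R_L=\{d_L\le0\}$. Hence $R_L=[d_L]+K$ and $\winf R_L=[d_L]$, and Proposition \ref{basic}(i) gives the two formulas.

The set $\{y:(0_Z,y)\in E_L\}$ lies between $\{p_L<0\}$ and $\{p_L\le0\}$, so its closure is $\{p_L\le0\}$. By \eqref{level}, this equals $\{d_L\le0\}$ exactly when $p_L=d_L$. If $E_L$ is a union of $m$ closed convex sets, it is closed and equals $\hull_mE_L$.
\end{proof}

\begin{remark}
Minorization cannot be omitted. Take $K=\RR^2_+$, $X=Z=\RR$, and $\Phi(x,z)=(x-|z|,-x-|z|)$. Then $E_0=\{(z,w):w_1+w_2\ge-2|z|\}$ is a union of two closed half-spaces and $p_0$ is finite. Yet $d_0\equiv-\infty$: for any $T$, the coordinates of $\Phi(x,z)-T(z)$ can be made equal by the choice of $x$, and their sum is unbounded below in $z$.
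\end{remark}

Next we consider a choice among $k$ convex problems. Given $\Theta_1,\dots,\Theta_k\colon X_0\times Z\to Y^\infty$, put $X:=X_0\times\RR^k$ and
\begin{equation}\label{disj}
\Phi((x,\xi),z):=\begin{cases}\Theta_i(x,z),&\text{if $\xi$ is the $i$th unit vector},\\ +\infty_Y,&\text{if $\xi$ is none of these $k$ vectors}.\end{cases}
\end{equation}
An operator $L\in\L(X,Y)$ is a pair $(L_0,b)\in\L(X_0,Y)\times Y^k$. Let $E^i$ be the set \eqref{EL} for $\Theta_i$ and $L_0$, and let $A_i:=\{w:(0_Z,w)\in E^i\}$.

\begin{theorem}[Duality for disjunctions]\label{pieces}
Let $k\le m$ be finite, and let each $\Theta_i$ be $K$-convex and satisfy $(C_1)$. Fix $L_0$ such that $\bigcup_iE^i$ is minorized.

{\rm(i)} $\gap(L_0,b)=0$ for every $b\in Y^k$.

{\rm(ii)} If $\dim Y<\infty$ and the sets $A_i$ are semialgebraic, then strong duality holds at $(L_0,b)$ for Lebesgue almost every $b\in Y^k$.
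\end{theorem}

\begin{proof}
For $L=(L_0,b)$, the set $E_L=\bigcup_i(E^i-(0_Z,b_i))$ is minorized. Let $p_L(y)\ge0$ and put $\delta_i:=\inf_{a\in A_i}\sigma(a-b_i-y)$, so that $p_L(y)=\min_i\delta_i$. Lemma \ref{convex} gives $\lambda_i\in B$ and $z_i^*\in Z^*$ with
\begin{equation}\label{supp}
\lambda_i(w-b_i-y)-z_i^*(z)\ge\delta_i\qquad\forall(z,w)\in E^i .
\end{equation}
Thus \eqref{cover} holds for $E_L$.

(i) If $p_L(y)>0$, all $\delta_i$ are positive, and Lemma \ref{interp} gives $d_L(y)\ge0$. Apply Proposition \ref{basic}(iv).

(ii) Each $\cl A_i$ is semialgebraic, and hence a finite union of $C^\infty$ submanifolds of $Y$ \cite[Proposition 2.9.10]{BCR}. For each nonempty $I\subset\{1,\dots,k\}$, and each choice of one such submanifold $M_i\subset\cl A_i$ for $i\in I$, consider
\[
\psi\colon Y\times\prod_{i\in I}M_i\to Y^I,\qquad \psi(y,(a_i)_{i\in I}):=(a_i-y)_{i\in I}.
\]
There are finitely many such mappings. By Sard's theorem, for almost every $b$ the point $(b_i)_{i\in I}$ is a regular value of each of them. Fix such a $b$.

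Let $p_L(y)=0$ and $I:=\{i:\delta_i=0\}$. For $i\in I$, put $a_i:=y+b_i$. Then $a_i+te\in A_i$ for all $t>0$, so $a_i$ lies on one of the submanifolds $M_i\subset\cl A_i$. By \eqref{supp} with $z=0_Z$, the functional $\lambda_i$ attains its minimum over $M_i$ at $a_i$. It therefore vanishes on the tangent space there.

Suppose that $\sum_{i\in I}c_i\lambda_i=0$. Then the functional $(v_i)_{i\in I}\mapsto\sum_{i\in I}c_i\lambda_i(v_i)$ vanishes on the range of the derivative of $\psi$ at $(y,(a_i))$. That range is $Y^I$, so all $c_i$ are zero. Thus the $\lambda_i$, $i\in I$, are independent, and Lemma \ref{interp} gives $T$ with $d_{L,T}(y)\ge0$. Apply Proposition \ref{basic}(iii).
\end{proof}

\begin{example}[The number $m$ is sharp for every cone]\label{mplus1}
Let $m<\infty$ and $Z=\RR^{m+1}$. For any $T\in\L(Z,Y)$, the functionals $\lambda\circ T$, $\lambda\in B$, span a space of dimension at most $m$. After scaling a nonzero vector of their common kernel, we obtain
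\begin{equation}\label{kernel}
\hat z\in[-1,1]^{m+1}\ \text{ and }\ j\ \text{ such that }\ \hat z_j=-1,\quad \lambda(T(\hat z))=0\ \ \forall\lambda\in B .
\end{equation}
In \eqref{disj} take $X_0=\{0\}$, $k=m+1$, and $\Theta_i(z)=z_ie$ with domain $[-1,1]^{m+1}$. All assumptions of Theorem \ref{pieces}(i) hold except $k\le m$. We have $p_0(0_Y)=0$, while $d_{0,T}(0_Y)\le\sigma(\hat z_je-T(\hat z))=-1$ for every $T$. So $\gap(0)\ge1$.
\end{example}

We now estimate the gap when the nonconvexity comes from bounded negative curvature. Let $C$ be a nonempty bounded convex subset of a Hilbert space $\mathbb H$, and let $\rho>0$. The \emph{entropy number} $\varepsilon_m(C)$ is the infimum of the radii $r$ such that $m$ closed balls of radius $r$ cover $C$.

Let $\mathcal F(C,\rho)$ be the class of perturbation mappings $\Phi$, on arbitrary spaces $X$ and $Z$, with the following properties: $\Phi$ satisfies $(C_1)$; the set $E_0$ is minorized; and there is $J\in\L(X,\mathbb H)$ such that $J(x)\in C$ for $(x,z)\in\dom\Phi$ and
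\[
(x,z)\mapsto\Phi(x,z)+\tfrac\rho2\|J(x)\|^2e\quad\text{is $K$-convex}.
\]

\begin{theorem}[The worst duality gap]\label{entropy}
For every cone $K$ with $m<\infty$,
\[
\frac{\rho}{16}\,\varepsilon_m(C)^2\ \le\ \sup_{\Phi\in\mathcal F(C,\rho)}\gap(0)\ \le\ \frac\rho2\,\varepsilon_m(C)^2 .
\]
\end{theorem}

\begin{proof}
Cover $C$ by balls of radius $r$ with centers $c_1,\dots,c_m$. We use quadratic underestimators of the kind employed in global optimization \cite{AMF}:
\[
\Theta_i(x,z):=\Phi(x,z)+\tfrac\rho2\big(\|J(x)-c_i\|^2-r^2\big)e .
\]
Each $\Theta_i$ is $K$-convex. It satisfies $(C_1)$ because the added term is bounded on $\dom\Phi$. At each point of $\dom\Phi$ we have $\Theta_i\leqq_K\Phi$ for some $i$. So the sets \eqref{EL} associated with $\Theta_1,\dots,\Theta_m$ and $L=0$ cover $E_0$.

Let $\delta:=p_0(y)-\rho r^2/2>0$. Since $\Theta_i\geqq_K\Phi-\frac\rho2r^2e$, Lemma \ref{convex} applies to each $\Theta_i$ with this $\delta$. This gives \eqref{cover} for $E_0$ with all $\delta_i=\delta$, and Lemma \ref{interp} yields $d_0(y)\ge0$. Hence $\gap(0)\le\rho r^2/2$ by Proposition \ref{basic}(iv). The lower bound is proved in Appendix B.
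\end{proof}

For the unit ball $C$ of $\RR^r$, comparison of volumes gives $m^{-1/r}\le\varepsilon_m(C)\le4m^{-1/r}$. The worst gap then lies between $\rho\,m^{-2/r}/16$ and $8\rho\,m^{-2/r}$. The upper bound does not depend on the number of convex variables or of constraints.

\subsection{The spaces in which convexity is not needed}

\begin{theorem}[Zero duality gap without convexity]\label{dichotomy}
The following statements are equivalent:

{\rm(a)} $m=\infty$,

{\rm(b)} for all $X$, $Z$, every $\Phi$ satisfying $(H_1)$, and every $L$, one has $\winf({\rm P}^L)=\wsup({\rm D}^L)$.

\noindent If they hold and $\Phi$ satisfies $(H_1)$, then stable strong duality holds for {\rm(P)--(D)} if and only if $\M$ is closed.
\end{theorem}

\begin{proof}
Assume (a). By Theorem \ref{rep1}, $p_L(y)>0$ implies $d_L(y)\ge0$, so (b) follows from Proposition \ref{basic}(iv) and (i). The last assertion follows from Theorem \ref{rep1} and Proposition \ref{basic}(iii). If $m<\infty$, the mapping of Example \ref{mplus1} satisfies $(H_1)$ and violates (b).
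\end{proof}

\begin{theorem}[Stable strong duality without convexity]\label{classification}
The following statements are equivalent:

{\rm(a)} $K$ is countably octahedral,

{\rm(b)} for every $\Phi$ satisfying $(H_2)$ with $\dim Z<\infty$, stable strong duality holds for {\rm(P)--(D)} if and only if $\Phi$ is stably calm,

{\rm(c)} for every Lipschitz mapping $F\colon[0,1]\times[-1,1]\to Y$, strong Lagrange duality holds for the problem $\winf\{F(x_1,x_2):x_2=0\}$.

\noindent If $Y=C(\Omega)$ and these statements hold, then {\rm(b)} is true for every separable $Z$. Under $(H_0)$ it is then also true for the pair {\rm(P)--$({\rm D}_\ell)$}.
\end{theorem}

Statement (c) refers to $L=0$ and to the mapping $\Phi(x,z)=F(x)$ if $x$ lies in the rectangle and $x_2+z=0$, with $\Phi(x,z)=+\infty_Y$ otherwise.

\begin{proof}
The implication (a)$\Rightarrow$(b) and the last two assertions follow from Theorem \ref{rep2} and Proposition \ref{basic}(iii).

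(b)$\Rightarrow$(c). The mapping $\Phi$ satisfies $(H_2)$. For each $L$, the mapping $F-L$ is Lipschitz with some constant $c$. On $\dom\Phi$ we therefore have
\[
\sigma(\Phi(x,z)-L(x)+y)\ge\sigma(F(x_1,0)-L(x_1,0)+y)-c|z|\ge p_L(-y)-c|z| .
\]
So $\Phi$ is stably calm.

(c)$\Rightarrow$(a). Let $D=\{a_n:n\ge0\}$ and $t_n:=2^{-n}/(1+\|a_n\|_e)$. Define $g\colon[0,1]\to Y$ by $g(0)=0_Y$, $g(2^{-n})=t_na_n$, and affine interpolation in between. Then $g$ is Lipschitz with constant $3$. Put
\[
F(x_1,x_2):=g(x_1)-\big(\sigma(g(x_1))+|x_2|\big)e .
\]
This mapping is Lipschitz, and $p_0(0_Y)=0$ because $\sigma(F(x_1,0))\equiv0$. By (c) there is $T$ with $d_{0,T}(0_Y)\ge0$. With $u:=T(1)$, this says $\sigma(F(x)+x_2u)\ge0$ on the rectangle. In particular,
\[
\sigma(t_na_n+tu)\ge\sigma(t_na_n)+|t|\qquad\text{for }|t|\le1,\ n\ge0 .
\]
The left side is convex in $t$, so the inequality extends to all $t\in\RR$. Division by $t_n$ gives \eqref{oct}.
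\end{proof}

\begin{remark}
For no cone can compactness be removed from $(H_1)$, or separability from $(H_2)$. Take $X=Y$, $Z=\RR$, and
\[
\Phi(x,z)=x-(\sigma(x)+|z|)e\quad\text{with domain }\{\|x\|_e\le1,\ |z|\le1\}.
\]
This mapping is stably calm, meets all requirements of $(H_1)$ other than compactness, and has $p_0(0_Y)=0$. Given $T$, let $u=T(1)$. Choose $z$ with $|z|=1/\max\{1,\|u\|_e\}$ and $\sigma(zu)=\|zu\|_e$. Then $\Phi(zu,z)-T(z)=-(\|zu\|_e+|z|)e\leqq_K-e$. Hence $\gap(0)\ge1$.
\end{remark}

\section{Constrained and Composite Problems: Lagrange and Fenchel--Lagrange Duality}

Let $C\subset X$ and $G\colon X\to Z$, and assume that $A:=C\cap G^{-1}(-S)$ is nonempty.

\subsection{Cone-constrained problems}

For $F\colon X\to Y$, consider
\[
({\rm VP})\qquad\winf\{F(x):x\in C,\ G(x)\in-S\}.
\]
Let $\Phi(x,z)=F(x)$ if $x\in C$ and $G(x)+z\in-S$, and $\Phi(x,z)=+\infty_Y$ otherwise. The dual and loose dual problems are the Lagrange duals
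\begin{align*}
({\rm VD})&\qquad\wsup_{T\in\L(Z,Y)}\ \winf_{(x,s)\in C\times S}[F(x)+T(G(x)+s)],\\
({\rm VD}_\ell)&\qquad\wsup_{T\in\L_+(S,K)}\ \winf_{x\in C}\,[F(x)+T(G(x))].
\end{align*}

\begin{corollary}[Zero Lagrange duality gap]\label{vp}
Let $m=\infty$, let $C$ be compact, and let $S$ be closed. Assume that $\lambda\circ F$ and $z^*\circ G$ are lower semicontinuous on $C$ for all $\lambda\in K^+$ and $z^*\in S^+$. Then $\winf({\rm VP})=\wsup({\rm VD})$. If $Y=C(\Omega)$, this set also equals $\wsup({\rm VD}_\ell)$.
\end{corollary}

\begin{proof}
The domain of $\Phi$ is $\{(x,z)\in C\times Z:z^*(G(x))+z^*(z)\le0\ \forall z^*\in S^+\}$, which is closed when $Z$ carries the weak topology. So $(H_1)$ holds and Theorem \ref{dichotomy} applies.

Let $Y=C(\Omega)$. The space $\Omega$ is infinite because $m=\infty$. Suppose $p_0(y)>0$. Each $x\in A$ satisfies $(F(x)-y)(\omega)>0$ for some $\omega\in\Omega$, and each $x\in C\setminus A$ satisfies $z^*(G(x))>1$ for some $z^*\in S^+$. These inequalities define open subsets of $C$. Finitely many of them, given by $\omega_1,\dots,\omega_k$ and $z_1^*,\dots,z_n^*$, cover $C$.

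Choose $n$ further distinct points $\omega'_1,\dots,\omega'_n$. Let $u_j\in K$ equal $1$ at $\omega'_j$ and vanish at all the other chosen points. Take $c\ge0$ with $(F(x)-y)(\omega_j')\ge-c$ for all $x\in C$ and all $j$. Put $T:=c\sum_jz_j^*(\cdot)u_j\in\L_+(S,K)$. For each $x\in C$, the function $F(x)+T(G(x))-y$ is nonnegative at some $\omega_i$ or some $\omega'_j$. Since $T(S)\subset K$, this gives $d_{0,T}(y)\ge0$. We conclude by Proposition \ref{basic}(iv) and (i), whose proofs apply unchanged when $T$ ranges over $\L_+(S,K)$.
\end{proof}

\begin{example}[The two duals differ]
Formula \eqref{main} does not extend to the loose dual. Let $K=\RR_+^2$, $e=(1,1)$, $S=\RR_+$, $F(x)=(x_1,x_2)$, $G(x)=x_3$, and
\[
C=\{(s,-s,-1):|s|\le1\}\cup\{(-1,-1,1)\}\subset\RR^3.
\]
The set $E_0$ is a minorized union of two polyhedra. By Theorem \ref{value}, $\wsup({\rm VD})=\winf({\rm VP})$, and this set contains $0_Y$.

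Now let $T=(t_1,t_2)\ge0$. By symmetry, assume $t_1\ge t_2$. The isolated point of $C$ gives $d_{0,T}(0_Y)\le t_1-1$. The point with $s=\frac12\min\{t_1,1\}$ gives $d_{0,T}(0_Y)\le-s$. Hence $d_{0,T}(0_Y)\le-\frac13$ for all $T\ge0$, and $0_Y\notin\wsup({\rm VD}_\ell)$.
\end{example}

\subsection{Composite problems}

Let $W$ be a further space, ordered by a convex cone $P$. For $H\colon X\to W$ and $\kappa\colon W\to Y$, consider
\[
({\rm CCVP})\qquad\winf\{F(x)+\kappa(H(x)):x\in C,\ G(x)\in-S\}.
\]
Dinh and Long \cite[Section 5]{DL} attach four perturbation mappings to it. The last is
\[
\Phi_4(x,x',x'',x''',v,z)=F(x+x')+\kappa(H(x+x'')+v),
\]
with domain given by $x+x'''\in C$ and $G(x)+z\in-S$. One obtains $\Phi_3$, $\Phi_2$, $\Phi_1$ by successively fixing $x''$, $x'''$, $x'$ at zero. The perturbation space of $\Phi_i$ is ordered by $\{0_X\}^{i-1}\times P\times S$. The resulting problems $({\rm CCVD}^i)$ and $({\rm CCVD}^i_\ell)$ are Lagrange duals for $i=1$ and Fenchel--Lagrange duals for $i=2,3,4$.

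\begin{corollary}[Stable strong duality for nonconvex composite problems]\label{ccvp}
Let $X,W,Z$ be separable normed spaces. Let $Y=L^\infty(\mathbb P)$ with $\mathbb P$ nonatomic or, more generally, let $Y=C(\Omega)$ have a countably octahedral cone. The following statements are equivalent:

{\rm(a)} there is $c\ge0$ with $\dist(x,A)\le c\,[\dist(x,C)+\dist(G(x),-S)]$ for all $x\in X$,

{\rm(b)} for all Lipschitz $F,H,\kappa$, with $\kappa$ nondecreasing for $P$ and $K$, stable strong duality holds between {\rm(CCVP)} and each of the eight dual problems,

{\rm(c)} for $H=0$, $\kappa=0$ and every Lipschitz $F$, strong duality holds for {\rm(CCVP)--$({\rm CCVD}^3)$}.
\end{corollary}

\begin{proof}
(a)$\Rightarrow$(b). Each $\Phi_i$ satisfies $(H_0)$ and $(H_2)$. Write $\tilde z$ for its perturbation variable, with the sum norm. If $(x,\tilde z)\in\dom\Phi_i$, then $\dist(x,A)\le c\|\tilde z\|$ by (a). Given $L$, there is a constant $c'$ such that, for all such $(x,\tilde z)$ and all $a\in A$,
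\[
\|\Phi_i(x,\tilde z)-L(x)-\Phi_i(a,0)+L(a)\|_e\le c'(\|x-a\|+\|\tilde z\|).
\]
Hence $\sigma(\Phi_i(x,\tilde z)-L(x)+y)\ge p_L(-y)-c'(1+c)\|\tilde z\|$. So $\Phi_i$ is stably calm, and Theorem \ref{classification} applies.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Take $F=-\dist(\cdot,A)e$, so that $p_0(0_Y)=0$. By (c) and \eqref{chain}, $(0,0_Y)\in\M_c$. Thus there is $c\ge0$ such that $\dist(x,A)\le c(\|x'''\|+\|z\|)$ whenever $x+x'''\in C$ and $G(x)+z\in-S$. Taking the infimum over $x'''$ and $z$ gives (a).
\end{proof}

Under (a), the representations of $\epi(F+\kappa\circ H+I_A)^*$ in \cite[Section 5]{DL}, where $I_A$ is the indicator mapping of $A$, therefore hold for these nonconvex data. So do the Farkas lemmas equivalent to them.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{octlemma}}

(i) Identify $Z$ with $\RR^n$. Starting from $Y_0:=\lin D$, choose $u_j$ satisfying \eqref{oct} on the separable subspace $Y_{j-1}$, and put $Y_j:=Y_{j-1}+\RR u_j$. By induction,
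\[
\sigma\Big(a+\sum_{j=1}^nt_ju_j\Big)\ge\sigma(a)+\sum_{j=1}^n|t_j|\qquad\forall a\in D,\ t\in\RR^n .
\]
Take $T(z):=c\sum_jz_ju_j$, where $c\ge0$ is such that $q(z)\le c\sum_j|z_j|$.

\smallskip
(iii) We may assume that $D$ is countable.

\emph{Step 1.} Let $\mathcal U_0$ be the countable family of nonempty open sets $\{a>\sigma(a)-1/n\}$, with $a\in D$ and $n\ge1$. Suppose that $\mathcal U_{j-1}$ has been defined. Choose two disjoint closed sets, each meeting all its members. Urysohn's lemma and truncation give a continuous $u_j\colon\Omega\to[0,1]$ that equals $0$ on an open neighborhood $V_j^0$ of the first set and $1$ on an open neighborhood $V_j^1$ of the second. Let $\mathcal U_j$ consist of the nonempty open sets $U\cap V_j^0$ and $U\cap V_j^1$, for $U\in\mathcal U_{j-1}$.

Put $\Delta:=\{0,1\}^{\mathbb N}$. By compactness,
\begin{equation}\label{indep}
\forall U\in\mathcal U_0,\ \forall\theta\in\Delta,\ \exists\omega\in\cl U:\quad u_j(\omega)=\theta_j\ \ \forall j .
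\end{equation}

\emph{Step 2.} The function $q_S$ is sublinear, vanishes on $S$, and satisfies $0\le q_S\le q$. Let $Q:=\{z^*\in Z^*:-z^*\le q_S\}$. Then $Q\subset S^+$, and $|z^*|\le q$ for $z^*\in Q$. By the Hahn--Banach theorem, $q_S(z)=\max_{z^*\in Q}(-z^*(z))$. The set $Q$ is weak$^*$ compact, and it is metrizable because $Z$ is separable. So there is a continuous surjection $\tau\colon\Delta\to Q$.

Let $\pi_\omega$ be the product probability on $\Delta$ under which $\theta_j=1$ has probability $u_j(\omega)$. Define
\[
T(z)(\omega):=\int_\Delta\tau(\theta)(z)\,d\pi_\omega(\theta).
\]
If an integrand depends on finitely many coordinates, its integral is a polynomial in the $u_j(\omega)$. Such integrands are dense in $C(\Delta)$, so $T(z)\in C(\Omega)$. The mapping $T$ is linear, $\|T(z)\|_e\le q(z)$, and $T(S)\subset K$.

\emph{Step 3.} Given $a\in D$, $z\in Z$ and $n\ge1$, choose $\theta$ with $-\tau(\theta)(z)=q_S(z)$. By \eqref{indep}, there is $\omega$ such that $a(\omega)\ge\sigma(a)-1/n$ and $\pi_\omega$ is the point mass at $\theta$. Hence $\sigma(a-T(z))\ge\sigma(a)-1/n+q_S(z)$. Let $n\to\infty$.

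\smallskip
(ii) Sufficiency is the case $Z=\RR$, $S=\{0\}$, $q=|\cdot|$ of (iii), whose proof used only the topological condition. For necessity we follow the argument for norms in \cite[Theorem 4.5]{ALMR}. Given nonempty open sets $U_n$, choose continuous $a_n\colon\Omega\to[0,1]$ with maximum $1$ that vanish off $U_n$. Let $u$ satisfy \eqref{oct} for these functions, and put $t:=1/(1+\|u\|_e)$. For each sign there is $\omega$ with $a_n(\omega)\pm tu(\omega)\ge1+t$. This forces $\pm u(\omega)\ge1$ and $a_n(\omega)>0$. So the disjoint closed sets $\{u\ge1\}$ and $\{u\le-1\}$ both meet every $U_n$.

\smallskip
(iv) Here $\sigma$ is the essential supremum. Given a countable $D$, list the events $\{a>\sigma(a)-1/n\}$, for $a\in D$ and $n\ge1$, as $U_1=U_2$, $U_3=U_4$, and so on. By nonatomicity, choose events $V_j\subset U_j$ with $0<\mathbb P(V_{j+1})\le\mathbb P(V_j)/3$. The events $V'_j:=V_j\setminus\bigcup_{i>j}V_i$ are disjoint, and $\mathbb P(V_j')\ge\mathbb P(V_j)/2>0$. The function $u:=\sum_j(-1)^j1_{V'_j}$ takes each of the values $\pm1$ with positive probability on every $U_j$. This gives \eqref{oct}. \qed

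\section{Proof of the lower bound in Theorem \ref{entropy}}

We may assume $\varepsilon_m(C)>0$. Let $0<\delta<\varepsilon_m(C)$. No $m$ balls of radius $\delta$ cover $C$, so we can successively choose $v_1,\dots,v_{m+1}\in C$ with mutual distances greater than $\delta$. For $v\in C$, let $j(v)$ be the index of a nearest point among them. Put $\gamma:=\rho\delta^2/16$, $X:=\mathbb H$, $Z:=\RR^{m+1}$, and
\[
\varphi(x,z):=\sup_{v\in C}\Big[z_{j(v)}-\frac\rho2\|x-v\|^2\Big].
\]
Let $\Phi:=\varphi e$ on $C\times[-\gamma,\gamma]^{m+1}$, and $\Phi:=+\infty_Y$ elsewhere.

The function $\varphi+\frac\rho2\|x\|^2$ is a supremum of affine functions, so it is convex. Moreover, $|\varphi|\le\gamma$ on $\dom\Phi$, the lower estimate coming from $v=x$. Hence $\Phi\in\mathcal F(C,\rho)$, with $J$ the identity. Since $\varphi(x,0_Z)=0$ on $C$, we have $p_0(0_Y)=0$.

Given $T$, take $\hat z$ and $j$ from \eqref{kernel}, and evaluate $\varphi$ at $(v_j,\gamma\hat z)$. The terms with $j(v)=j$ are at most $-\gamma$. If $j(v)\ne j$, then $\|v-v_j\|\ge\delta/2$, so the term is at most $\gamma-\rho\delta^2/8=-\gamma$. Consequently,
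\[
d_{0,T}(0_Y)\le\sigma\big(\Phi(v_j,\gamma\hat z)-\gamma T(\hat z)\big)=\varphi(v_j,\gamma\hat z)\le-\gamma .
\]
Thus $\gap(0)\ge\rho\delta^2/16$. Let $\delta\uparrow\varepsilon_m(C)$. \qed

\end{document}
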